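# A SHORT PROOF OF THE SHARP ASYMPTOTICS FOR UNIFORM RECONSTRUCTION OF GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a Gaussian process on $[0,1]$ satisfy the Sacks-Ylvisaker conditions of order zero. Müller-Gronbach and Ritter determined the exact asymptotics of the smallest error, in a weighted supremum norm, with which its path can be recovered from $n$ values. We give a short, self-contained proof of their theorem. The upper bound comes from refining a grid of quantiles, and the lower bound from the midpoints of those grid cells which a design misses. Both rest on a single identity for the covariance of increments. The third Sacks-Ylvisaker condition is not needed.

KEYWORDS: Gaussian process, Sacks-Ylvisaker conditions, asymptotically optimal designs, regular sequence, Haar functions, uniform norm.

## 1. INTRODUCTION

We are concerned with recovering a random function from finitely many of its values. Let

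$$X(t)=m(t)+Z(t),\qquad 0\le t\le 1,$$

with a continuous function $m$ and a centered Gaussian process $Z$ that has continuous paths and covariance kernel $R$. A design is a finite set $T=\{t_1,\dots,t_n\}\subset[0,1]$. A reconstruction based on $T$ is a random function $\widehat X_T=\phi(X(t_1),\dots,X(t_n))$ with measurable $\phi:\mathbb R^n\to C([0,1])$.

Fix $1\le p<\infty$ and a positive continuous weight $w$. For a continuous process $Y$ put

$$\|Y\|_w=\sup_{0\le t\le1}w(t)\,|Y(t)|,\qquad \|Y\|_{w,p}=\big(E\|Y\|_w^p\big)^{1/p}.$$

The error of a reconstruction is $e_p(\widehat X_T)=\|X-\widehat X_T\|_{w,p}$. We write $a_n\approx b_n$ for $a_n/b_n\to1$, and we set

$$W=\int_0^1w^2(t)\,dt,\qquad r_n=\Big(\frac{W\ln n}{2n}\Big)^{1/2}.$$

Müller-Gronbach and Ritter (1997) proved that the minimal error for $n$ observations is $\approx r_n$, and that quantiles of $w^2$ achieve it. They assume the Sacks-Ylvisaker conditions (A), (B), and (C), which are recalled below. The Brownian motion had been treated by Ritter (1990).

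Their proof has two parts. The design problem is solved for the Brownian bridge, using an inequality and a moment asymptotics from Ritter (1990) for the distribution of its supremum. The general case is then reduced to this one by Anderson's inequality and a two-sided comparison of error kernels. That comparison depends on (C) and on an integral representation, in the reproducing kernel Hilbert space, from earlier work of Müller-Gronbach.

The uniform error of piecewise linear interpolation has also been analyzed by extreme value theory, see Seleznjev (1996) and Hüsler, Piterbarg, and Seleznjev (2003). The latter paper derives Gumbel limits, moment asymptotics, and optimal interpolation knots from Poisson convergence of exceedances. For the full theorem, which covers arbitrary designs and reconstructions, the original proof is the only one we know.

The proof given here works with $Z$ directly and uses none of the results just mentioned. For the upper bound it suffices to know the variance of the interpolation error at single points. For the lower bound we divide $[0,1]$ into about $n+n/\ln n$ cells of equal $w^2$-mass. Every $n$-point design misses about $n/\ln n$ of them or more. This already gives the sharp constant, because the number of missed cells enters only through its logarithm. Apart from basic properties of normal distributions, the only tool is the spectral theorem for compact self-adjoint operators. The argument needs only (A) and (B), and it applies to processes for which the comparison of error kernels is false.

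The individual devices have precedents. Successive refinement goes back to the Lévy-Ciesielski construction of Brownian motion, see Ciesielski (1961); we use a large refinement ratio to preserve the constant. Adding a grid to a design and counting unobserved cells is a familiar way to obtain lower bounds. For arguments of this kind for stochastic differential equations, see Müller-Gronbach (2002) and Hefter, Herzwurm, and Müller-Gronbach (2019). Covariances of the form in Lemma 3 appear in Shepp (1966). The principle that compact perturbations of a covariance do not affect linear prediction asymptotically is developed, for mean squared errors, in Stein (1988) and Kirchner and Bolin (2022).

Section 2 contains the assumptions and the results, and Section 3 the proofs.

## 2. RESULTS

Let $\Omega_+$ and $\Omega_-$ be the open triangles in $]0,1[^2$ on which $s>t$ and $s<t$, respectively. A subscript $\pm$ on a derivative of $R$ means that its values on the diagonal are taken as limits from $\Omega_\pm$. We assume the following throughout.

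(A) *$R$ is continuous on $[0,1]^2$. On each of the two triangles its partial derivatives of order at most two are continuous and extend continuously to the closure.*

(B) *$R_-^{(1,0)}(t,t)-R_+^{(1,0)}(t,t)=1$ for $0\le t\le1$.*

Let $L_2(Z)$ be the closed linear span of the variables $Z(t)$. The reproducing kernel Hilbert space $H(R)$ consists of the functions $t\mapsto E(\xi Z(t))$ with $\xi\in L_2(Z)$. The remaining condition (C) of Sacks and Ylvisaker (1966) requires the functions $R_+^{(2,0)}(t,\cdot)$, $0\le t\le 1$, to form a bounded subset of $H(R)$. We do not assume it.

Write $\operatorname{opr}_T$ for the orthogonal projection of $L_2(Z)$ onto the span of $\{Z(t):t\in T\}$. The conditional mean

$$\widehat X_T^*(t)=m(t)+\operatorname{opr}_TZ(t)$$

has the smallest error among all reconstructions based on $T$. This is well known, see Traub, Wasilkowski, and Woźniakowski (1988), and is reproved in Lemma 1. The regular sequence generated by $w^2$ consists of the designs $T_n=\{t_{1,n},\dots,t_{n,n}\}$, $n\ge2$, with

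$$\int_0^{t_{i,n}}w^2(t)\,dt=\frac{i-1}{n-1}\,W.$$

The following is the main theorem of Müller-Gronbach and Ritter (1997), with (C) removed.

**Theorem 1.** *Under* (A) *and* (B),

$$\inf_{|T|=n}\inf_{\widehat X_T}e_p(\widehat X_T)\approx e_p(\widehat X^*_{T_n})\approx\Big(\frac12\int_0^1w^2(t)\,dt\Big)^{1/2}\Big(\frac{\ln n}{n}\Big)^{1/2}.$$

**Remark 1.** Removing (C) does enlarge the class of processes. For a Brownian motion $B$ let

$$Z(t)=B(t)-\tfrac32\,t^2\Big(B(1)-\int_0^1B(s)\,ds\Big).$$

Then $R(s,t)=\min(s,t)-\frac34s^2t^2$, so (A) and (B) hold. Since $\int_0^1Z(t)\,dt=Z(1)$, every $x\in H(R)$ satisfies $\int_0^1x(t)\,dt=x(1)$. The function $t\mapsto R_+^{(2,0)}(s,t)=-\frac32t^2$ does not, so (C) fails.

Moreover, if $1\in T$, the error process $Z-\operatorname{opr}_TZ$ has integral zero. Its kernel therefore dominates no positive multiple of the error kernel of the Brownian bridge in the positive semidefinite order.

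The other two theorems of Müller-Gronbach and Ritter concern methods that do not require knowledge of $m$, and they follow quickly. Let $\widehat X_T^L$ be the piecewise linear interpolant of $X$ at $T$.

**Theorem 2.** *Under* (A) *and* (B), *if $m$ is Hölder continuous with exponent $1/2$, then $e_p(\widehat X^L_{T_n})\approx r_n$.*

For the next two methods, discard points of $T$, if necessary, so that the variables $Z(t_i)$ form a basis of their span. Put $R_T=(R(t_i,t_j))_{i,j}$. For a function $x$ let $x_T$ be the column vector $(x(t_i))_i$, and define

$$P_Tx(t)=(R(t,\cdot)_T)'\,R_T^{-1}\,x_T,$$

so that $P_TZ=\operatorname{opr}_TZ$. The method $\widehat X^0_T=P_TX$ treats the mean as zero.

Suppose next that $m=\sum_{j=1}^\ell\beta_jf_j$ with known, linearly independent functions $f_j$. With $F_T=(f_j(t_i))_{i,j}$ and $A_T=F_T'R_T^{-1}F_T$, the best linear unbiased predictor is

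$$\widehat X_T^B=P_TX+\sum_{j=1}^\ell\widehat\beta_j\,(f_j-P_Tf_j),\qquad \widehat\beta=A_T^{-1}F_T'R_T^{-1}X_T.$$

**Theorem 3.** *Assume* (A) *and* (B).

(i) *If $m\in H(R)$, then $e_p(\widehat X^0_{T_n})\approx r_n$.*

(ii) *If $m=\sum_{j=1}^\ell\beta_jf_j$ with linearly independent $f_j\in H(R)$, then $A_{T_n}$ is invertible for large $n$, and $e_p(\widehat X^B_{T_n})\approx r_n$.*

**Remark 2.** In the original version of Theorem 3, the functions $m$ and $f_j$ have the form $\int_0^1R(s,\cdot)\varphi(s)\,ds$ with continuous $\varphi$. All such functions belong to $H(R)$.

## 3. PROOFS

The first two lemmas are standard, and we include their proofs for completeness. We write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and the maximum norm on $\mathbb R^k$, and $\|\cdot\|_2$ for the norm of $L_2([0,1])$.

**Lemma 1.** *Let $U$ and $V$ be independent random elements of a separable normed space, with $U$ symmetric. Then $E\|U\|^p\le E\|U+V\|^p$. In particular, every reconstruction satisfies $e_p(\widehat X_T)\ge e_p(\widehat X_T^*)$.*

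*Proof.* By convexity, $2\|U\|^p\le\|V+U\|^p+\|V-U\|^p$, and the two terms on the right have the same distribution. For the second claim take $U=Z-\operatorname{opr}_TZ$ and $V=\widehat X_T^*-\widehat X_T$. The centered Gaussian process $U$ is uncorrelated with the observations, hence independent of them, while $V$ is a function of them. $\square$

**Lemma 2.** (i) *Centered normal variables $\xi_1,\dots,\xi_k$ with variances at most $\sigma^2$ satisfy*

$$\big(E\max_i|\xi_i|^p\big)^{1/p}\le\sigma\big(\sqrt{2\ln k}+c_p\big),$$

*where $c_p$ depends only on $p$.*

(ii) *A standard normal vector $G$ in $\mathbb R^k$ satisfies $E|G|_\infty\ge(1-o(1))\sqrt{2\ln k}$ as $k\to\infty$.*

*Proof.* For (i) let $\sigma=1$. For $u\ge0$,

$$P\big(\max_i|\xi_i|>\sqrt{2\ln k}+u\big)\le2k\,e^{-(\sqrt{2\ln k}+u)^2/2}\le2e^{-u^2/2}.$$

Hence the positive part of $\max_i|\xi_i|-\sqrt{2\ln k}$ has a $p$th moment bounded in terms of $p$ alone.

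For (ii) let $u=\theta\sqrt{2\ln k}$ with fixed $0<\theta<1$. Then

$$kP(|G_1|>u)\ge k\,(2\pi)^{-1/2}e^{-(u+1)^2/2}\to\infty,$$

and so $P(|G|_\infty\le u)\le\exp(-kP(|G_1|>u))\to0$. Now let $\theta\to1$. $\square$

Conditions (A) and (B) enter the estimates only through the next lemma. For a step function $f=\sum_i\alpha_i1_{]a_i,b_i]}$ put

$$J(f)=\int_0^1f\,dZ=\sum_i\alpha_i\,(Z(b_i)-Z(a_i)).$$

Let $K=R^{(1,1)}$ off the diagonal. By (A), this kernel is bounded and symmetric.

**Lemma 3.** *For every step function $f$,*

$$E\,J(f)^2=\|f\|_2^2+\int_0^1\!\!\int_0^1K(s,t)f(s)f(t)\,ds\,dt.$$

*Proof.* The function $t\mapsto R^{(1,0)}(s,t)$ has derivative $K(s,t)$ for $t\ne s$, and by (B) it jumps by $1$ at $t=s$. For $0<c<d<1$ and $s\in\,]0,1[\,\setminus\{c,d\}$ we thus have

$$R^{(1,0)}(s,d)-R^{(1,0)}(s,c)=1_{]c,d]}(s)+\int_c^dK(s,t)\,dt.$$

Since $R(\cdot,d)-R(\cdot,c)$ is continuous and piecewise $C^1$, integration over $a\le s\le b$ gives

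$$E\big((Z(b)-Z(a))(Z(d)-Z(c))\big)=\int_a^b1_{]c,d]}(s)\,ds+\int_a^b\!\!\int_c^dK(s,t)\,dt\,ds.$$

By continuity this also holds if $c=0$ or $d=1$. The lemma follows by bilinearity. $\square$

*Proof of Theorem 1.* The points of $T_{N+1}$ divide $[0,1]$ into $N$ closed intervals, which we call $N$-cells. Each $N$-cell $I$ satisfies $\int_Iw^2(t)\,dt=W/N$. As $w$ is bounded away from zero and uniformly continuous, the length $|I|$ satisfies

$$|I|=O(1/N),\qquad w^2(t)\,|I|=(1+o(1))\,W/N, \tag{1}$$

uniformly in $I$ and $t\in I$.

*Upper bound.* Let $L_N$ denote piecewise linear interpolation at $T_{N+1}$. If $t$ lies in the $N$-cell $I=[a,b]$, then $Z(t)-L_NZ(t)=J(f)$ with

$$f=\frac{b-t}{b-a}\,1_{]a,t]}-\frac{t-a}{b-a}\,1_{]t,b]}.$$

Here $|f|\le1_I$ and $\|f\|_2^2=(t-a)(b-t)/(b-a)\le|I|/4$. Put $w_I=\max_Iw$. Lemma 3 and (1) yield, uniformly in $I$ and $t\in I$,

$$w_I^2\,E\big(Z(t)-L_NZ(t)\big)^2\le w_I^2\Big(\frac{|I|}4+|I|^2\sup|K|\Big)=(1+o(1))\,\frac W{4N}. \tag{2}$$

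Fix an integer $q\ge3$, and note that $T_{N+1}\subset T_{qN+1}$. The process $D_N=L_{qN}Z-L_NZ$ is linear on each $qN$-cell, agrees with $Z-L_NZ$ on $T_{qN+1}$, and vanishes on $T_{N+1}$. Hence $\|D_N\|_w$ is at most the largest of the $(q-1)N$ variables $w_I|Z(t)-L_NZ(t)|$, where $I$ is an $N$-cell and $t\in T_{qN+1}$ is interior to $I$. By (2) and Lemma 2(i),

$$\|D_N\|_{w,p}\le(1+o(1))\Big(\frac W{4N}\Big)^{1/2}\big(\sqrt{2\ln(qN)}+c_p\big)=(1+o(1))\,r_N.$$

Since the paths are continuous, $Z-L_NZ=\sum_{j\ge0}D_{q^jN}$ with uniform convergence. Moreover, $r_{qN}\le(2/q)^{1/2}r_N$ for $N\ge q$. The triangle inequality gives

$$\limsup_{N\to\infty}\frac{\|Z-L_NZ\|_{w,p}}{r_N}\le\sum_{j\ge0}(2/q)^{j/2},$$

and the right side tends to $1$ as $q\to\infty$. Now $m+L_{n-1}(X-m)$ is a reconstruction based on $T_n$, and $r_{n-1}\approx r_n$. By Lemma 1,

$$e_p(\widehat X^*_{T_n})\le\|Z-L_{n-1}Z\|_{w,p}\le(1+o(1))\,r_n. \tag{3}$$

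*Lower bound.* Fix $0<\varepsilon<1$. The integral operator on $L_2([0,1])$ with kernel $K$ is compact and self-adjoint. Its eigenfunctions with eigenvalues below $-\varepsilon$ therefore span a space $F$ of finite dimension $d$, which depends only on $R$ and $\varepsilon$. By Lemma 3,

$$E\,J(f)^2\ge(1-\varepsilon)\,\|f\|_2^2\qquad\text{for all step functions } f\perp F. \tag{4}$$

Let $T$ be any design with $n\ge2$ points, and put

$$k=\lceil n/\ln n\rceil,\qquad N=n+k,\qquad S=T\cup T_{N+1},\qquad Y=Z-\operatorname{opr}_SZ.$$

At most $n$ of the $N$-cells have a point of $S$ in their interior. Choose $k$ cells $I_i=[a_i,b_i]$ that have none, and let $s_i$ be their midpoints. Define a centered normal vector $\eta$ in $\mathbb R^k$ by

$$\eta_i=2\,|I_i|^{-1/2}\,Y(s_i).$$

Any reconstruction based on $T$ is also based on $S$. Thus Lemma 1 and (1) give

$$e_p(\widehat X_T)\ge\|Y\|_{w,p}\ge E\max_iw(s_i)|Y(s_i)|\ge(1-o(1))\Big(\frac W{4N}\Big)^{1/2}E|\eta|_\infty. \tag{5}$$

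We claim that the covariance matrix $\Sigma$ of $\eta$ has at most $d+1$ eigenvalues below $1-\varepsilon$, counted with multiplicity. Consider the orthonormal Haar functions

$$h_i=|I_i|^{-1/2}\big(1_{]a_i,s_i]}-1_{]s_i,b_i]}\big),\qquad J(h_i)=|I_i|^{-1/2}\big(2Z(s_i)-Z(a_i)-Z(b_i)\big).$$

The difference $\eta_i-J(h_i)$ is a linear combination of the variables $Z(s)=Z(0)+J(1_{]0,s]})$ with $s\in S$. By the choice of the cells, each of these indicators is orthogonal to every $h_j$. Therefore

$$\eta_i=J(h_i+g_i)+\gamma_iZ(0)$$

with numbers $\gamma_i$ and step functions $g_i$ orthogonal to $h_1,\dots,h_k$. For $x\in\mathbb R^k$ the function $f_x=\sum_ix_i(h_i+g_i)$ thus satisfies $\|f_x\|_2\ge|x|_2$. Under the $d+1$ linear conditions $f_x\perp F$ and $\sum_ix_i\gamma_i=0$, we obtain from (4) that

$$x'\Sigma x=E\,J(f_x)^2\ge(1-\varepsilon)\,|x|_2^2.$$

This inequality fails for every nonzero $x$ in the span of the eigenvectors of $\Sigma$ with eigenvalues below $1-\varepsilon$. That span therefore has dimension at most $d+1$, as claimed.

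Let $\Pi$ be the orthogonal projection onto this span. The matrix $\Sigma-(1-\varepsilon)(\mathrm{Id}-\Pi)$ is positive semidefinite. Let $V$ be a centered normal vector with this covariance, and let $G$ be an independent standard normal vector. Then $\eta$ has the distribution of $(1-\varepsilon)^{1/2}(G-\Pi G)+V$, and $E|\Pi G|_\infty\le(E|\Pi G|_2^2)^{1/2}\le\sqrt{d+1}$. Lemma 1 with exponent $1$ and Lemma 2(ii) show that

$$E|\eta|_\infty\ge(1-\varepsilon)^{1/2}\big(E|G|_\infty-\sqrt{d+1}\big)\ge(1-o(1))\,(1-\varepsilon)^{1/2}\sqrt{2\ln k}. \tag{6}$$

The terms $o(1)$ in (5) and (6) do not depend on $T$ or $\widehat X_T$. Since $N\approx n$ and $\ln k\approx\ln n$, we conclude that

$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{|T|=n}\inf_{\widehat X_T}e_p(\widehat X_T)\ge(1-\varepsilon)^{1/2}.$$

Let $\varepsilon\to0$. Together with (3), this proves the theorem. $\square$

*Proof of Theorem 2.* We have $X-\widehat X^L_{T_n}=(Z-L_{n-1}Z)+(m-L_{n-1}m)$. Hölder continuity and (1) give $\|m-L_{n-1}m\|_w=O(n^{-1/2})=o(r_n)$. The upper bound now follows from (3), and the lower bound from Theorem 1. $\square$

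*Proof of Theorem 3.* Let $T=T_n$. By Theorem 1 it suffices to show that both methods differ from $\widehat X_T^*$ by $O(n^{-1/2})$ in the norm $\|\cdot\|_{w,p}$. Orthogonal projection minimizes the mean squared error, so (2) implies

$$\sup_{0\le t\le1}E\big(Z(t)-\operatorname{opr}_TZ(t)\big)^2=O(1/n). \tag{7}$$

If $x(t)=E(\xi Z(t))$, then $(x-P_Tx)(t)=E\big(\xi\,(Z(t)-\operatorname{opr}_TZ(t))\big)$. By (7) and the Cauchy-Schwarz inequality,

$$\|x-P_Tx\|_w=O(n^{-1/2})\qquad\text{for every }x\in H(R). \tag{8}$$

Since $\widehat X_T^*-\widehat X_T^0=m-P_Tm$, this proves (i).

For (ii) write $f_j(t)=E(\xi_jZ(t))$ with $\xi_j\in L_2(Z)$. Then $A_T$ is the covariance matrix of $(\operatorname{opr}_T\xi_j)_j$. By (7), the projections $\operatorname{opr}_{T_n}$ converge to the identity on the span of the variables $Z(t)$, and hence on all of $L_2(Z)$. Thus $A_{T_n}$ converges to the covariance matrix of $(\xi_j)_j$, which is invertible because the $f_j$ are linearly independent.

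For large $n$, the vector $\widehat\beta-\beta$ is centered normal with covariance $A_{T_n}^{-1}$, so its $p$th moments stay bounded. It remains to apply (8) to each $f_j$ in

$$\widehat X_T^B-\widehat X_T^*=\sum_{j=1}^\ell(\widehat\beta_j-\beta_j)\,(f_j-P_Tf_j).\qquad\square$$
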